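# A Short Proof of Finite-Time Convergence for a Command Governor on a Connected Collection of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castroviejo-Fernandez and Kolmanovsky recently proposed a command governor for Schur stable discrete-time linear systems whose output must remain in a connected collection of polytopes. This article gives a short, self-contained proof of their finite-time convergence theorem, based on one Lyapunov inequality and one threshold test. As in their scheme, the initial pair must be safe and the tightening margin must let consecutive sets overlap. One misprinted index in their algorithm is corrected. We show that the applied command settles, within an explicit number of steps, at the command nearest to the setpoint among those strictly admissible for the last polytope of the path. It therefore reaches the setpoint exactly when the setpoint is strictly admissible for a single polytope. Setpoints that are strictly admissible only for the union are not reached by the original scheme, but one additional stage reaches them safely.

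## I. Introduction

A reference governor enforces constraints on an already stabilized system by editing its reference command [2]. The command governor (CG) of [3] projects the desired setpoint onto the commands that could be held forever without a violation. These commands are described by the maximal output admissible set (MOAS) [4]. With convex constraints, the CG reaches a strictly admissible constant setpoint in finite time. With non-convex constraints, it can stall behind an obstacle.

Castroviejo-Fernandez and Kolmanovsky [1] treat unions of polytopes that meet along facets. They bridge neighboring polytopes by a set called the weak extension, and run a CG along a path of polytopes and bridges. Their main result, [1, Theorem 3], is finite-time convergence of this scheme. Its proof has three layers:

1. Two propositions and two lemmas show that the bridges are convex.
2. The convergence theorem for convex constraints is imported from [3].
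3. Two more lemmas, which require an extra margin at the intermediate setpoints, carry the system from one set to the next.

This article replaces all three layers by a direct argument, and uses no result of [1] or [3] without proof. The contributions are the following.

- We prove the convergence theorem (Theorem 2) under the standing hypotheses of [1], collected in Assumptions 1–3. Convexity of a bridge comes from the distributive law. A Lyapunov inequality then forces a seminorm of the transient below one, and whenever that happens the governor either changes set or has finished. Observability, bounded polytopes and the extra margin are not needed.
- The same inequality bounds the settling time explicitly (Corollary 1).
- We determine which setpoints are reached. If strict admissibility in [1, Theorem 3] refers to one of the polytopes, that theorem is a case of Theorem 2. If it refers to their union, the theorem fails for setpoints close to a shared facet (Section IV). Corollary 2 recovers these setpoints with one additional stage.

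Several ingredients are known. The closest argument is the proof for convex constraints presented by Garone and Kolmanovsky [5, Section III], in the line of [3]. It shows in turn that the cost converges, that the command increments vanish, and that the state approaches the moving equilibrium. It then concludes with admissible steps of a fixed length. We take from it the use of the projection inequality (1) and the recursion for the transient. The chain of limits and the stepping argument are not needed here. Skibik *et al.* [6] analyze a related governor through the invariance principle, and they also exploit local improvement of the command near an equilibrium.

Adding a transient cost to an offset cost, as our Lyapunov function does, is familiar from model predictive control for tracking [7]. The remaining path length, used in Corollary 1, serves as an offset cost in [8]. Our seminorm is a variant of the standard norm adapted to a stable matrix. The control scheme and the identity in Proposition 1 are due to [1]. Earlier work includes a governor for unions of overlapping polytopes [9] and a related extension of adjacent polytopes for path planning [10].

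After some preliminaries, Section II describes the scheme. Section III contains the proofs, and Section IV works through an example.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball, $\oplus$ for the Minkowski sum, and $[p,q]$ for the segment between two points. The point of a nonempty closed convex set $\mathcal K$ nearest to $r$ is $\Pi_{\mathcal K}(r)$. If $v=\Pi_{\mathcal K}(r)$ and $w\in\mathcal K$, then $(r-v)^\top(w-v)\le 0$. Expanding $\|(w-v)-(r-v)\|^2$ gives

$$\|v-w\|^2\le \|w-r\|^2-\|v-r\|^2. \tag{1}$$

### B. Polytopes

A polytope is a finite intersection of closed half-spaces, possibly unbounded. A full-dimensional polytope is always given by its irredundant description. This has one inequality per facet, and distinct inequalities have distinct boundary hyperplanes.

## II. Reference governor for systems with non-convex constraints

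This section restates the setting of [1], with the sets along a path numbered consecutively.

### A. Admissible sets for discrete-time linear systems

The system is

$$x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k, \tag{2}$$

with state $x_k\in\mathbb R^{n_x}$, applied command $v_k\in\mathbb R^{n_v}$ and output $y_k\in\mathbb R^{n_y}$. The constraint is $y_k\in\mathcal Y$ for all $k\ge0$.

**Assumption 1.** The matrix $A$ is Schur.

Let $\Gamma=(I-A)^{-1}B$ and $H_\infty=C\Gamma+D$. Then

$$Ax+Bv-\Gamma v=A(x-\Gamma v). \tag{3}$$

Holding the command $v$ from the state $x$ therefore produces the output $H_\infty v+CA^t(x-\Gamma v)$ after $t$ steps. For $\mathcal S\subseteq\mathbb R^{n_y}$ and a margin $\epsilon>0$, the strictly admissible commands and the tightened MOAS are

$$
\begin{aligned}
\mathcal R(\mathcal S,\epsilon)&=\{v:\ \{H_\infty v\}\oplus\epsilon\mathcal B\subseteq\mathcal S\},\\
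\mathcal O(\mathcal S,\epsilon)&=\{(v,x):\ v\in\mathcal R(\mathcal S,\epsilon),\ \ H_\infty v+CA^t(x-\Gamma v)\in\mathcal S\ \ \forall t\ge0\}.
\end{aligned}\tag{4}
$$

Both sets are intersections of affine preimages of $\mathcal S$, so they are closed and convex whenever $\mathcal S$ is. By (3), the MOAS is *invariant*: if it contains $(v,x)$, it contains $(v,Ax+Bv)$.

### B. Connected collection of polytopes

**Definition 1.** Let $\mathcal Y_1,\dots,\mathcal Y_{n_{\mathcal Y}}$ be full-dimensional polytopes in $\mathbb R^{n_y}$. Indices $i\ne j$ are *adjacent* if the *gate* $\mathcal Y_i\cap\mathcal Y_j$ is nonempty. The polytopes form a *connected collection* if the adjacency graph is connected and each gate has dimension $n_y-1$ and lies in a facet of each of its two polytopes.

**Definition 2.** For adjacent $i,j$, the *opening* $\mathcal Y^{\rm o}_{i,j}$ is obtained from $\mathcal Y_i$ by deleting the inequality of the facet that contains the gate. The *weak extension* is

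$$\mathtt{WE}(\mathcal Y_i,\mathcal Y_j)=(\mathcal Y_i\cap\mathcal Y^{\rm o}_{j,i})\cup(\mathcal Y_j\cap\mathcal Y^{\rm o}_{i,j})\subseteq\mathcal Y_i\cup\mathcal Y_j. \tag{5}$$

**Assumption 2.** The set $\mathcal Y$ is the union of a connected collection of polytopes. The subspace $H_\infty\mathbb R^{n_v}$ of steady outputs meets the interior of each polytope and the relative interior of each gate.

### C. The governor

The scheme is given an initial state $x_0$, an initial command $v^0$, a setpoint $r$ and a margin $\epsilon>0$.

**Assumption 3.** We have $(v^0,x_0)\in\mathcal O(\mathcal Y_l,\epsilon)$ for some $l$, and $H_\infty r\in\mathcal Y$. For all adjacent $i,j$,

$$\mathcal R(\mathtt{WE}(\mathcal Y_i,\mathcal Y_j),\epsilon)\cap\mathcal R(\mathcal Y_i,\epsilon)\neq\emptyset. \tag{6}$$

Condition (6) is the design requirement [1, Eq. (9)], without which the intermediate setpoints below may not exist. It holds for all small $\epsilon$ (Remark 2).

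Choose any path $l_1,\dots,l_{n_l}$ in the adjacency graph with $(v^0,x_0)\in\mathcal O(\mathcal Y_{l_1},\epsilon)$ and $H_\infty r\in\mathcal Y_{l_{n_l}}$. It defines $N=2n_l-1$ *stages*, with sets

$$\mathcal S_{2i-1}=\mathcal Y_{l_i},\qquad \mathcal S_{2i}=\mathtt{WE}(\mathcal Y_{l_i},\mathcal Y_{l_{i+1}}).$$

Write $\mathcal R_s=\mathcal R(\mathcal S_s,\epsilon)$ and $\mathcal O_s=\mathcal O(\mathcal S_s,\epsilon)$. These sets are closed and convex by Proposition 1 below. The setpoints of [1] are $r_N=r$ and $r_s=\Pi_{\mathcal R_s\cap\mathcal R_{s+1}}(r_{s+1})$ for $s<N$. Of the intermediate setpoints, we use only that

$$r_s\in\mathcal R_s\cap\mathcal R_{s+1},\qquad 1\le s<N. \tag{7}$$

**Algorithm 1.** Start from $v_{-1}=v^0$ and $i_{-1}=s_{-1}=1$. At each time $k\ge0$, let $z_k=(v_{k-1},x_k)$ and do the following.

1. Set $i_k=i_{k-1}$.
2. If $i_k<n_l$ and $z_k\in\mathcal O_{2i_k}$, increase $i_k$ by one.
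3. If $z_k\in\mathcal O_{2i_k-1}$, set $s_k=2i_k-1$. Otherwise set $s_k=2i_k-2$.
4. Apply $v_k=\arg\min\{\|v-r_{s_k}\|^2:\ (v,x_k)\in\mathcal O_{s_k}\}$.

**Remark 1.** This is [1, Algorithm 1] with one misprint corrected. There, the branch that selects $\mathcal O_{2i_k-2}$ is printed with the setpoint $r_{2i_k}$, which does not exist when $i_k=n_l$. The setpoint that [1] constructs for this branch is $r_{2i_k-2}$. Also, the statement of [1, Theorem 3] sets $v_0=v^0$ rather than $v_{-1}=v^0$. In that case $y_0\in\mathcal Y$ and $(v^0,x_1)\in\mathcal O_1$, so everything below applies with time shifted by one.

## III. Theoretical analysis

### A. Convexity of the weak extension

**Proposition 1.** *For adjacent $i,j$ in a connected collection, $\mathtt{WE}(\mathcal Y_i,\mathcal Y_j)$ equals the polytope $\mathcal W=\mathcal Y^{\rm o}_{i,j}\cap\mathcal Y^{\rm o}_{j,i}$. The interior of $\mathcal W$ contains the relative interior of the gate.*

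*Proof.* Let $\mathcal H_i$ and $\mathcal H_j$ be the two deleted half-spaces. Both are bounded by the affine hull $\mathcal H$ of the gate. Take $g$ in the relative interior of the gate. Every remaining inequality holds near $g$ in $\mathcal H$, so equality at $g$ would force equality on all of $\mathcal H$, contrary to irredundancy. Thus $g$ is interior to $\mathcal W$.

If $\mathcal H_i=\mathcal H_j$, the gate $\mathcal W\cap\mathcal H_i\cap\mathcal H_j$ would contain a half-ball, which its dimension forbids. The two half-spaces are therefore opposite, and (5) reads

$$\mathtt{WE}(\mathcal Y_i,\mathcal Y_j)=(\mathcal W\cap\mathcal H_i)\cup(\mathcal W\cap\mathcal H_j)=\mathcal W.\qquad\blacksquare$$

**Remark 2.** Assumption 2 provides steady outputs $g$ in the relative interior of the gate and $q$ in the interior of $\mathcal Y_i$. For small $\theta>0$, the steady output $g+\theta(q-g)$ is interior to both $\mathcal W$ and $\mathcal Y_i$. There are finitely many gates, so (6) holds for all sufficiently small $\epsilon$.

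### B. Safety and finite-time convergence

The first lemma records all that is needed about the switching logic.

**Lemma 1.** *Let Assumptions 1–3 hold. At every $k\ge0$, Algorithm 1 is well defined, and*

*(a) $s_k\ge s_{k-1}$, and $v_{k-1}$ is feasible in Line 4;*

*(b) if $s_k=s_{k-1}<N$, then $z_k\notin\mathcal O_{s_k+1}$.*

*Proof.* We use induction on $k$. Put $i=i_{k-1}$ and $s=s_{k-1}\in\{2i-2,2i-1\}$. Then $z_k\in\mathcal O_s$, by the choice of $l_1$ if $k=0$ and by invariance otherwise. There are three cases.

- Line 2 increases the index. Then $z_k\in\mathcal O_{2i}$, so Line 3 picks $s_k\in\{2i,2i+1\}$ with $z_k\in\mathcal O_{s_k}$. Here $s_k>s$.
- The index is unchanged and $z_k\in\mathcal O_{2i-1}$. Then $s_k=2i-1\ge s$. If $s_k<N$, the failed test in Line 2 gives $z_k\notin\mathcal O_{s_k+1}$.
- The index is unchanged and $z_k\notin\mathcal O_{2i-1}$. This forces $s=2i-2=s_k$, so $z_k\in\mathcal O_{s_k}$ and $z_k\notin\mathcal O_{s_k+1}$.

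In each case the closed convex feasible set of Line 4 contains $v_{k-1}$, so $v_k$ exists and is unique. $\blacksquare$

**Theorem 1** (safety; cf. [1, Theorem 2]). *Under Assumptions 1–3, Algorithm 1 keeps $y_k\in\mathcal Y$ for all $k\ge0$.*

*Proof.* Since $(v_k,x_k)\in\mathcal O_{s_k}$, taking $t=0$ in (4) gives $y_k\in\mathcal S_{s_k}\subseteq\mathcal Y$. $\blacksquare$

For convergence, we measure the transient $e_k=x_k-\Gamma v_k$ in units of the margin. Fix $\lambda<1$ larger than the spectral radius of $A$, and define

$$|e|=\frac1\epsilon\,\sup_{t\ge0}\lambda^{-t}\|CA^te\|.$$

This is a finite seminorm because $\lambda^{-t}A^t\to0$. Let $\mu=(1-\lambda)^{-1}\max_{\|w\|\le1}|\Gamma w|$. The definitions give

$$|Ae|\le\lambda|e|,\qquad |\Gamma w|\le(1-\lambda)\mu\|w\|. \tag{8}$$

They also give $\|CA^te\|\le\epsilon|e|$ for all $t\ge 0$. By (4), for every stage $s$,

$$v\in\mathcal R_s\ \text{ and }\ |x-\Gamma v|\le1\quad\Longrightarrow\quad(v,x)\in\mathcal O_s. \tag{9}$$

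The set $\mathcal R_N$ contains $r_{N-1}$, or $v^0$ if $N=1$, so we may define

$$r^\star=\Pi_{\mathcal R_N}(r).$$

The next lemma shows that a single instant with a small transient ends the current stage.

**Lemma 2.** *Let Assumptions 1–3 hold and suppose $|e_k|<1$. Then either $s_{k+1}>s_k$, or $v_j=r^\star$ for all $j\ge k$.*

*Proof.* Put $s=s_k$. By (8) and (9), every $v\in\mathcal R_s$ close to $v_k$ is feasible in Line 4. So $v_k$ minimizes $\|v-r_s\|^2$ locally on the convex set $\mathcal R_s$, and hence globally: $v_k=\Pi_{\mathcal R_s}(r_s)$.

If $s<N$, then (7) gives $v_k=r_s\in\mathcal R_{s+1}$. Also $|x_{k+1}-\Gamma v_k|=|Ae_k|<1$. Thus $z_{k+1}\in\mathcal O_{s+1}$ by (9), and $s_{k+1}>s$ by Lemma 1.

If $s=N$, then $v_k=r^\star$. By Lemma 1(a), the stage stays at $N$ and $r^\star$ is feasible at the next step. Being optimal on all of $\mathcal R_N$, it is selected again, and so on by induction. $\blacksquare$

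**Theorem 2** (finite-time convergence). *Under Assumptions 1–3, there is a $k^\star$ such that Algorithm 1 gives $v_k=r^\star$ for all $k\ge k^\star$. In particular, $v_k$ converges to $r$ in finite time if and only if $r\in\mathcal R(\mathcal Y_i,\epsilon)$ for some $i$.*

*Proof.* Let $\Delta_k=v_{k+1}-v_k$. By (3), $e_{k+1}=Ae_k-\Gamma\Delta_k$. Then (8) and convexity of the square give

$$|e_{k+1}|^2\le\big(\lambda|e_k|+(1-\lambda)\mu\|\Delta_k\|\big)^2\le\lambda|e_k|^2+(1-\lambda)\mu^2\|\Delta_k\|^2. \tag{10}$$

The stage is nondecreasing and at most $N$, so it equals some $s$ from some time $k_0$ on. For $k\ge k_0$, put $d_k=\|v_k-r_s\|$. Since $v_k$ is feasible at time $k+1$, inequality (1) gives

$$\|\Delta_k\|^2\le d_k^2-d_{k+1}^2. \tag{11}$$

Substituting (11) into (10) and dividing by $1-\lambda$ yields

$$V_{k+1}\le V_k-|e_k|^2,\qquad\text{where}\quad V_k=\frac{|e_k|^2}{1-\lambda}+\mu^2d_k^2. \tag{12}$$

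As $V_k\ge0$, some $k\ge k_0$ has $|e_k|<1$. The stage no longer increases, so Lemma 2 gives $v_j=r^\star$ for all $j\ge k$.

For the last claim, note that $r^\star=r$ exactly when $r\in\mathcal R_N=\mathcal R(\mathcal Y_{l_{n_l}},\epsilon)$. If $r\in\mathcal R(\mathcal Y_i,\epsilon)$ for some $i$, then $H_\infty r$ is interior to $\mathcal Y_i$. It therefore lies in no other polytope of the collection, and $l_{n_l}=i$. $\blacksquare$

This completes the proof of the main result. By (3), it also follows that $x_k\to\Gamma r^\star$.

### C. Settling time and setpoints near a gate

Inequality (12) holds across changes of stage if $d_k$ is replaced by the length of the remaining route. Let $L_s=\sum_{j=s}^{N-1}\|r_{j+1}-r_j\|$.

**Corollary 1.** *Under Assumptions 1–3, Theorem 2 holds with*

$$k^\star\le N-1+\frac{|e_0|^2}{1-\lambda}+\mu^2\big(\|v_0-r_{s_0}\|+L_{s_0}\big)^2.$$

*Proof.* Redefine $d_k=\|v_k-r_{s_k}\|+L_{s_k}$. For any $k\ge0$, put $s=s_{k+1}$, $a=\|v_k-r_s\|$ and $b=\|v_{k+1}-r_s\|$. By (1), $\|\Delta_k\|^2\le a^2-b^2$, so $a\ge b$. The triangle inequality gives $d_k\ge a+L_s$, while $d_{k+1}=b+L_s$. Therefore

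$$d_k^2-d_{k+1}^2\ge(a-b)(a+b+2L_s)\ge a^2-b^2\ge\|\Delta_k\|^2.$$

Thus (11) and (12) hold for all $k\ge0$, and at most $V_0$ instants have $|e_k|\ge1$. At most $N-1$ instants have $s_{k+1}>s_k$. Some $k\le N-1+V_0$ is of neither kind, and Lemma 2 applies to it. $\blacksquare$

The set $\mathcal R(\mathcal Y,\epsilon)$ can be larger than $\bigcup_i\mathcal R(\mathcal Y_i,\epsilon)$, because a ball in $\mathcal Y$ may straddle a gate. By Theorem 2, Algorithm 1 stops short of such setpoints. One more stage removes the restriction.

**Corollary 2.** *Let Assumptions 1–3 hold and let $r\in\mathcal R(\mathcal Y,\epsilon)$. There is an $\eta>0$ such that the polytope*

$$\mathcal T=[H_\infty r^\star,H_\infty r]\oplus[-\eta,\eta]^{n_y}$$

*lies in $\mathcal Y$. Run Algorithm 1 until the first time that $z_k\in\mathcal O(\mathcal T,\eta)$. From then on, apply Line 4 with the set $\mathcal O(\mathcal T,\eta)$ and the setpoint $r$. Then $y_k\in\mathcal Y$ for all $k\ge0$, and $v_k$ converges to $r$ in finite time.*

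*Proof.* The polytope $\mathcal Y_{l_{n_l}}$ contains $H_\infty r$ and has $H_\infty r^\star$ in its interior. Its interior therefore contains the whole segment, except possibly the endpoint $H_\infty r$, which is interior to $\mathcal Y$. The segment is thus a compact subset of the interior of $\mathcal Y$, and a suitable $\eta$ exists. Both $r^\star$ and $r$ belong to $\mathcal R(\mathcal T,\eta)$.

Suppose the switch never occurs. By Theorem 2, for large $k$ we have $v_{k-1}=r^\star$ and $|x_k-\Gamma r^\star|\le\eta/\epsilon$. Then $\|CA^t(x_k-\Gamma r^\star)\|\le\eta$ for all $t\ge0$, so $z_k\in\mathcal O(\mathcal T,\eta)$, a contradiction.

Before the switch, Theorem 1 gives safety. After it, the scheme is Algorithm 1 for the one-element collection $\{\mathcal T\}$ with margin $\eta$, and Theorems 1 and 2 apply. $\blacksquare$

## IV. Example

The following example shows that the index correction and the condition on $r$ are both necessary. Take the scalar system $x_{k+1}=v_k$, $y_k=x_k$, with

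$$\mathcal Y_1=[-1,1],\qquad\mathcal Y_2=[1,3],\qquad\epsilon=\tfrac12,\qquad v^0=x_0=0.$$

The system is observable and Schur stable, and $H_\infty=1$. The weak extension is $[-1,3]$, and $\mathcal O(\mathcal S,\epsilon)=\mathcal R(\mathcal S,\epsilon)\times\mathcal S$. Assumptions 1–3 hold for both setpoints below.

First let $r=2$, with the path $1,2$. Then $(r_1,r_2,r_3)=(\tfrac12,2,2)$. The pair $z_0=(0,0)$ lies in $\mathcal O_2$ but not in $\mathcal O_3$, so $i_0=2$ and $s_0=2$. The algorithm as printed in [1] would now call for $r_4$, which is undefined. Algorithm 1 uses $r_2$ and gives $v_k=2$ for all $k\ge0$.

Next let $r=\tfrac34$. This setpoint belongs to $\mathcal R(\mathcal Y,\epsilon)=[-\tfrac12,\tfrac52]$, but to neither $\mathcal R(\mathcal Y_1,\epsilon)=[-\tfrac12,\tfrac12]$ nor $\mathcal R(\mathcal Y_2,\epsilon)=[\tfrac32,\tfrac52]$. The shortest path consists of $\mathcal Y_1$ alone, and $v_k=\tfrac12$ for all $k\ge0$. Hence [1, Theorem 3] fails if its hypothesis $r\in\mathcal R(\mathcal Y,\epsilon)$ is read literally for the union. In Corollary 2 we may take $\eta=\tfrac12$ and $\mathcal T=[0,\tfrac54]$. The switch then occurs at $k=1$, and $v_k=\tfrac34$ for all $k\ge1$.

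## V. Conclusion

Under Assumptions 1–3, finite-time convergence of the governor of [1] follows from two facts. The Lyapunov inequality (12) prevents the transient from staying at or above the margin, and any instant at which it falls below the margin ends a stage. The same argument identifies the final command and bounds the time needed to reach it. With one additional stage, every setpoint that is strictly admissible for the union is reached safely.
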